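# Blocking at linear cost for bridges of diffusions with periodic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long diffusion bridges are often imputed by blocking, a Gibbs sampler that redraws short overlapping segments of the path. Mider, Jenkins, Pollock and Roberts showed that its cost is cubic in the duration $T$ for Brownian motion, and observed the same rate numerically for a periodic drift. We show that a small change to the block update removes the factor $T^2$. The right end of a block is allowed to slip by a whole number of periods, and later updates repay the slip. We consider uniformly elliptic diffusions with bounded periodic coefficients and Hölder volatility, in any dimension, with end-points at distance $\mathcal O(T)$. The resulting chain preserves the bridge law exactly and relaxes in $\mathcal O(T)$ block updates. In the same setting, every conventional scheme with bounded blocks chosen independently of the path needs at least order $T^3$ updates. For gradient drifts with unit volatility each new update can be drawn exactly at bounded expected cost, so the total cost is linear in $T$.

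**Keywords:** Bayesian inference · Blocking · Diffusion bridge · Markov chain Monte Carlo · Spectral gap

## 1 Introduction

Let $X$ solve
$$
\mathrm dX_t=b(t,X_t)\,\mathrm dt+\sigma(t,X_t)\,\mathrm dW_t,\qquad X_0=x_0\in\mathbb R^d,
$$
and let $\mathbb P^\star$ be its law on $[0,T]$ given $X_T=x_T$. Bayesian inference from discrete observations commonly alternates between updating parameters and sampling such bridges (Roberts and Stramer, 2001). When $T$ is large, the usual device is *blocking* (Shephard and Pitt, 1997). Short overlapping segments are redrawn one at a time, each with its ends held fixed.

Mider et al. (2020) measured the cost of blocking as the relaxation time multiplied by the cost of a sweep. They obtained $\mathcal O(T)$ for the Ornstein–Uhlenbeck process and a cubic rate for Brownian motion. Their experiments with the non-ergodic sine diffusion
$$
\mathrm dX_t=(2-2\sin 8X_t)\,\mathrm dt+\tfrac12\,\mathrm dW_t \tag{1}
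$$
also gave a cubic rate. They left open the effect of irregular anchors and the mixing of the parameter chain.

This article asks whether the cubic cost is an unavoidable price of non-ergodicity. We answer the question for the following class.

**Assumption 1.** The coefficients $b$ and $\sigma$ are bounded, measurable and $\mathbb Z^d$-periodic in $x$. The matrix $\sigma$ is $d\times d$ and Hölder continuous in $x$, uniformly in $t$, and $\sigma\sigma^{\mathsf T}$ is uniformly positive definite.

By the *gradient case* we mean that, in addition, $\sigma=I$ and $b=\nabla A$ is time-independent and continuously differentiable. This is the setting of path-space rejection sampling (Beskos and Roberts, 2005). It contains Brownian motion. It also contains (1), whose drift becomes $2\pi(1-\sin2\pi x)$ after space and time are rescaled.

A conventional update preserves the displacement across its block. Displacement can therefore travel along the path only by diffusing from block to block. In a *slip update* we let the right end of the block move by a lattice vector, and translate the rest of the path with it. By periodicity the translated part keeps its likelihood, so it need not be visited. The terminal point may now miss $x_T$. We penalise the miss with a parameter $\kappa$ and keep updating random blocks until it vanishes. Section 2 gives the details.

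Throughout, $\delta>0$ is a fixed anchor spacing, $T=(m+1)\delta$, and $|\cdot|$ is the $\ell^1$ norm.

**Theorem 1.** *Suppose Assumption 1 holds and fix $K>0$. There are $\kappa,C,T_0<\infty$ such that, whenever $T\ge T_0$ and $|x_T-x_0|\le KT$:*

1. *a sweep of Algorithm 1 is reversible with respect to $\mathbb P^\star$, and the relaxation time is at most $C$ sweeps;*
2. *in stationarity a sweep uses at most $2m$ slip updates on average.*

*In the gradient case a slip update can be drawn exactly at bounded expected cost, and hence*
$$
C_{\mathtt{slip}}(T)=\mathcal O(T).
$$

The order is optimal, since a path has $m+1$ segments to be generated. No choice of anchors or updating order achieves this with conventional updates on bounded blocks.

**Theorem 2.** *Suppose Assumption 1 holds and fix $K,L>0$. There are $C,T_0<\infty$ such that the following holds whenever $T\ge T_0$ and $|x_T-x_0|\le KT$. Draw $X\sim\mathbb P^\star$ and obtain $X'$ by $t$ conventional Gibbs updates on intervals of length at most $L$. The intervals may be deterministic, or random and independent of the path. If $F(X)$ is the first coordinate of $\sum_{i=1}^m\lfloor X_{i\delta}\rfloor$, then*
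$$
\operatorname{Corr}\big(F(X),F(X')\big)\ge1-Ct/T^3 .
$$

Section 3.3 gives two consequences of the analysis. For typical end-points, an approximate draw can be produced from scratch with a nearly linear number of updates. Within a sampler for drift parameters, one sweep is as good as exact imputation, up to a constant factor in the spectral gap.

**Earlier work.** Bridge samplers with cost linear in $T$ were given by Bladt and Sørensen (2014) and Jenkins et al. (2019). Both rely on ergodicity, which fails here. Bierkens et al. (2021) sample bridges by a piecewise deterministic process in a multiscale basis, and Blanchet et al. (2026) construct exact samplers for multivariate bridges. Lollier and Neuman (2026) bound the gap of the Gibbs sampler for bridges of finite chains with positive transition matrices.

Relaxing a constraint and waiting for it to be restored is the idea behind the demon algorithm of Creutz (1983) and the worm algorithm of Prokof'ev and Svistunov (2001). The diffusive slowness of locally conservative dynamics is also classical (Lu and Yau, 1993). Our proof uses the recursion of Carlen et al. (2003), combined with a local limit expansion as in Caputo (2003), and the contraction argument of Dobrushin (1970). Jain et al. (2023) use local limit theorems in a related way for independent sets of fixed size. Here the constrained variables are dependent, unbounded and vector-valued, and we assume no convexity.

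All proofs are in the appendices.

## 2 Blocking

Put $N=m+1$ and place anchors at $k_i=i\delta$, $0\le i\le N$. Taking integer parts coordinatewise, define the *phases*, *windings* and *pieces* of a path by
$$
Y_i=X_{k_i}-\lfloor X_{k_i}\rfloor,\qquad Z_j=\lfloor X_{k_j}\rfloor-\lfloor X_{k_{j-1}}\rfloor,\qquad \omega_j=\big(X_t-\lfloor X_{k_{j-1}}\rfloor\big)_{k_{j-1}\le t\le k_j}.
$$
The piece $\omega_j$ runs from $Y_{j-1}\in[0,1)^d$ to $Y_j+Z_j$. We store a path as its list of pieces.

Let $q_j(y,y',z)$ be the transition density from $y$ at time $k_{j-1}$ to $y'+z$ at time $k_j$. Under Assumption 1, the transition density from $x$ to $x'$ over a time $\delta$ lies between $C^{-1}e^{-C|x-x'|^2}$ and $Ce^{-|x-x'|^2/C}$ (see Menozzi et al., 2021). Hence
$$
0<q_-(z)\le q_j(y,y',z)\le q_+(z),\qquad \sum_{z\in\mathbb Z^d}q_+(z)e^{a|z|}<\infty\quad\text{for all }a, \tag{2}
$$
for some functions $q_\pm$. We call such a pair *envelopes*. Our mixing estimates use only (2). In particular, they do not need the kernels $q_j$ to have total mass one.

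Let $D=\lfloor x_T\rfloor-\lfloor x_0\rfloor$, and fix $Y_0$ and $Y_N$ at the phases of $x_0$ and $x_T$. The *slip* of a path is
$$
s=\sum_{j=1}^NZ_j-D=X_T-x_T\in\mathbb Z^d .
$$

**Definition 1.** For $\kappa\ge0$, the *relaxed law* $\pi_\kappa$ gives $(Y_1,\dots,Y_m,Z_1,\dots,Z_N)$ a density proportional to
$$
e^{-\kappa|s|}\prod_{j=1}^Nq_j(Y_{j-1},Y_j,Z_j).
$$
Given these variables, the pieces are independent diffusion bridges.

By periodicity and the Markov property, $\pi_\kappa(\,\cdot\mid s=0)=\mathbb P^\star$.

**Definition 2.** For $1\le i\le m$, the *slip update* at $k_i$ redraws $(\omega_i,\omega_{i+1})$ from $\pi_\kappa$ given all the other pieces.

The conventional update of this block conditions on $Z_i+Z_{i+1}$ as well, and this is the only difference. A slip update reads and writes two pieces and the counter $s$.

> **Algorithm 1: one sweep of blocking with slips.**
> Start from a path with $s=0$ and perform the following *cycle* $m$ times.
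> 1. Draw $i$ uniformly from $\{1,\dots,m\}$ and make the slip update at $k_i$.
> 2. If $s\ne0$, return to step 1. Otherwise the cycle ends.

## 3 Computational analysis

Let $\rho$ be the norm of a sweep on the centred functions in $L^2(\mathbb P^\star)$. Following Mider et al. (2020), the relaxation time is $\mathcal T=-1/\log\rho$, and $C_{\mathtt{slip}}(T)$ is $\mathcal T$ times the expected cost of a sweep. We take this expectation in stationarity.

### 3.1 Cost of a single sweep

**Proposition 1.** *In the gradient case, a slip update can be drawn exactly by path-space rejection sampling. Its expected cost is bounded uniformly in $T$, in the current path, and in $\kappa$ in a bounded set.*

By Kac's formula the mean length of a cycle is $1/\pi_\kappa(s=0)$. A fixed penalty keeps this bounded.

**Proposition 2.** *Assume (2) and fix $K$. There are $\kappa\ge1$ and $T_0$ such that $\pi_\kappa(s=0)\ge\frac12$ whenever $T\ge T_0$ and $|x_T-x_0|\le KT$.*

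### 3.2 Cost of multiple sweeps

The slip update at $k_i$ acts on $L^2(\pi_\kappa)$ as an orthogonal projection $P_i$. The main estimate is a Poincaré inequality that is uniform in the duration and the end-points.

**Theorem 3.** *Assume (2) and fix $\bar\kappa$. There is $\gamma<\infty$, depending only on $d$, $q_\pm$ and $\bar\kappa$, such that for all $N\ge2$, all end-points and all $\kappa\in(0,\bar\kappa]$,*
$$
\operatorname{Var}_{\pi_\kappa}(F)\le\gamma\,\mathcal E(F),\qquad \mathcal E(F):=\sum_{i=1}^m\|F-P_iF\|^2 .
$$

The proof has two steps. If some phases are frozen, the stretches of path between them interact only through the penalty. The first step treats this situation.

**Definition 3.** Fix envelopes $r_\pm$. Let $\mu_1,\dots,\mu_n$ be probability measures, the $i$th carrying a $\mathbb Z^d$-valued *charge* $z_i$ with $r_-(z)\le\mu_i(z_i=z)\le r_+(z)$. Put $S=\sum_iz_i$ and $\mu=\bigotimes_i\mu_i$. A *penalised product* is a probability measure $\nu\propto e^{-\kappa|S-D|}\mu$ with $D\in\mathbb Z^d$.

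**Lemma 1.** *There is $C$, depending only on $d$, $r_\pm$ and $\bar\kappa$, such that every penalised product with $0<\kappa\le\bar\kappa$ satisfies*
$$
\operatorname{Var}_\nu(F)\le C\sum_{i=1}^n\mathbb E_\nu\operatorname{Var}_\nu(F\mid\text{all components but the $i$th}).
$$

The second step shows that two sparse, interlaced families of phases are only weakly dependent. For $2\le R\le N$, choose indices $0=i_0<\dots<i_n=N$ with gaps in $[R,2R]$, and put $V_l=Y_{i_l}$. Let $\Pi_{\rm o}$ and $\Pi_{\rm e}$ be the conditional expectations under $\pi_\kappa$ given the $V_l$ with odd and even $l$ respectively.

**Lemma 2.** *There are $R$ and $N_0$, depending only on $d$, $q_\pm$ and $\bar\kappa$, such that $\|\Pi_{\rm o}\Pi_{\rm e}F\|\le\frac12\|F\|$ for all centred $F$, all $N\ge N_0$ and all $\kappa\in(0,\bar\kappa]$.*

Both lemmas exploit the fact that the penalty grows only linearly. However extreme the remainder of the path may be, it tilts the law of a given piece by a bounded amount per unit of winding.

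*Remark 1.* In the gradient case the restriction on the end-points can be removed. Put $v=(x_T-x_0)/T$ and $\phi=\frac12(b\cdot b+\operatorname{div}b)$. Under $\mathbb P^\star$, the path $\tilde X_t=X_t-x_0-vt$ is a Brownian bridge from $0$ to $0$ reweighted by $\exp\{-\int_0^T\phi(\tilde X_t+x_0+vt)\,\mathrm dt\}$. Its kernels are Gaussian kernels times periodic factors bounded above and below, so (2) holds uniformly in $v$. Applied to $\tilde X$ with these kernels, Algorithm 1 therefore satisfies Theorem 1 with constants independent of both end-points.

### 3.3 Initialisation and the parameter chain

A relaxation time does not by itself bound the cost of the first draw. Since Theorem 3 is uniform in the penalty, we can obtain one by raising the penalty gradually.

Take $\kappa$ from Theorem 1 and put $J=\lceil\log_2(\kappa N)\rceil$. Simulate the unconditioned diffusion up to time $T-2\delta$, and draw the last two pieces by a slip update with penalty $0$. Then make $tm$ slip updates at uniformly random anchors with each of the penalties $2^{-J}\kappa,\dots,\kappa/2,\kappa$ in turn. Return the path if $s=0$, and otherwise start again.

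**Corollary 1.** *In the setting of Theorem 1, let $p$ be the transition density from $x_0$ to $x_T$, and let $\varepsilon\in(0,1)$. If $t\ge C\log\{T/(\varepsilon p)\}$, the output is within $\varepsilon$ of $\mathbb P^\star$ in total variation, and the expected number of attempts is at most four.*

*If $x_T$ is generated by the diffusion, then with probability $1-\mathcal O(1/T)$ it suffices to make $\mathcal O(T\log T\log(T/\varepsilon))$ slip updates on average.*

Next let the drift depend on a parameter $\theta$, and suppose $X$ is observed at times $0,T,2T,\dots$. The ideal data augmentation chain draws $\theta$ given the path, and then draws all the bridges exactly given $\theta$. We view it as a reversible chain on paths.

**Corollary 2.** *Suppose Assumption 1 holds uniformly in $\theta$, consecutive observations differ by at most $KT$, and $T\ge T_0$. Replace each exact bridge draw by one sweep of Algorithm 1. The spectral gap of the resulting chain is at least $1-e^{-1/\gamma}$ times that of the ideal chain, for every prior and any number of observations.*

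## 4 Discussion

For periodic diffusions, conventional blocking is slow because it conserves winding locally. Theorem 2 shows that irregular anchors and new updating orders cannot overcome this. Theorem 1 shows that it is enough to enforce the conservation globally instead. The blocks and the acceptance step stay the same, and only the proposal for the right end changes. The one new tuning constant is $\kappa$, which can be raised until the slip is zero a fixed fraction of the time.

The results have limits. Periodicity is what makes a slip cheap. Outside the gradient case we count exact block updates and do not bound the work inside one. The constants are not explicit, and we report no simulations. Corollary 2 does not cure the slowness of ideal data augmentation itself when the data are sparse (Sermaidis et al., 2013). Natural next steps are deterministic updating orders and models with unbounded phase, such as kinetic Langevin dynamics in a periodic potential.

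## A A local expansion for penalised products

We treat two cases together:

- the *soft case*, in which $0<\kappa\le\bar\kappa$ and $D$ is arbitrary;
- the *hard case*, in which $\nu=\mu(\,\cdot\mid S=D)$ and $|D|\le Kn$.

Constants in this appendix depend only on $d$, $r_\pm$, and $\bar\kappa$ or $K$ respectively. For $\lambda\in\mathbb R^d$ let $\mu_i^\lambda\propto e^{\lambda\cdot z_i}\mu_i$. Let $a_i$ and $\Gamma_i$ be the mean and covariance of $z_i$ under $\mu_i^\lambda$, and put $\Gamma=\sum_i\Gamma_i$. Write $\langle x\rangle=1+|x|$ and $\tau=2d+3$.

**Lemma 3.** *For all sufficiently large $n$ there are a vector $\lambda$ and a symmetric matrix $H$ with the following properties.*

*(i) In the soft case $\lambda\in[-\bar\kappa,\bar\kappa]^d$, and in the hard case $|\lambda|\le C$. Moreover $cI\preceq\Gamma_i\preceq CI$ and $0\preceq H\preceq\Gamma^{-1}$.*

*(ii) Let $\mathcal I$ be a set of at most four components. The marginal of $\nu$ on $\mathcal I$ has density $\psi\big(\sum_{i\in\mathcal I}(z_i-a_i)\big)$ with respect to $\bigotimes_{i\in\mathcal I}\mu_i^\lambda$. There is a function $h(x)=1+\mathcal O(n^{-1/2}\langle x\rangle^2)$ on $\mathbb R^d$ such that*
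$$
\psi(x+x')=h(x)h(x')-x^{\mathsf T}Hx'+\mathcal O\big(n^{-3/2}\langle x\rangle^\tau\langle x'\rangle^\tau\big) \tag{A.1}
$$
*whenever $x+x'\in\mathbb Z^d-\sum_{i\in\mathcal I}a_i$. The functions $\psi$ and $h$ depend on $\mathcal I$, but $H$ does not.*

*(iii) In the hard case, $\mu(S=D+z)\le Ce^{C|z|}\mu(S=D)$ for all $z\in\mathbb Z^d$.*

*Proof.* **Step 1: tilting.** In the soft case let $\lambda$ minimise
$$
\sum_i\log\mu_i(e^{\lambda\cdot z_i})+\log\sum_{u\in\mathbb Z^d}e^{\lambda\cdot u-\kappa|u|}-\lambda\cdot D
$$
over $(-\kappa,\kappa)^d$. A minimiser exists because the middle term diverges at the boundary. Let $U$ be an independent variable with mass function proportional to $e^{\lambda\cdot u-\kappa|u|}$.

In the hard case omit the middle term, minimise over $\mathbb R^d$, and put $U=0$. Positivity of $r_-$ gives $\log\mu_i(e^{\lambda\cdot z_i})\ge(K+1)|\lambda|-C$. The objective is thus at least $n(|\lambda|-C)$, and it vanishes at $0$. So $|\lambda|\le C$.

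In both cases $\sum_ia_i+\mathbb EU=D$, and $\nu$ is the law $\bigotimes_i\mu_i^\lambda$ conditioned on $S+U=D$. The tilted charges have uniformly bounded exponential moments, and uniformly positive mass at $0$ and at the unit vectors. This gives the bounds on $\Gamma_i$.

Let $f$ be the mass function of $\sum_{i\notin\mathcal I}(z_i-a_i)$ under the tilted product, and put $U^\circ=U-\mathbb EU$. Then
$$
\psi(x)\propto\mathbb E f(-x-U^\circ). \tag{A.2}
$$

**Step 2: a local limit theorem.** Let $g$ be the $N(0,\Gamma)$ density and put $\varpi(x)=\prod_{e=1}^d(1+|x_e|/\sqrt n)^{-2}$. We claim there is a smooth real function $\tilde f$ on $\mathbb R^d$ such that
$$
|\partial^\alpha(\tilde f-g)|\le Cn^{-(d+|\alpha|+1)/2}\varpi\quad(|\alpha|\le3),\qquad |f-\tilde f|\le Ce^{-cn}\varpi. \tag{A.3}
$$
The second bound is asserted on the coset of $\mathbb Z^d$ that carries $f$.

Let $\hat f$ be the characteristic function of $f$. Let $\chi$ be an even smooth cutoff, equal to one near $0$ and supported in a small fixed ball. Define $\tilde f$ as the inverse Fourier transform of $\chi\hat f$.

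On that ball, the logarithm of each factor of $\hat f$ has uniformly bounded derivatives of each fixed order. A third-order Taylor expansion shows that
$$
(\chi\hat f)(\xi/\sqrt n)-\exp\{-\xi^{\mathsf T}\Gamma\xi/(2n)\}
$$
and its derivatives up to order $2d$ are $\mathcal O(n^{-1/2}e^{-c|\xi|^2})$. The omitted components change $\Gamma$ by only $\mathcal O(1)$, which this error absorbs. Multiplying by $\xi^\alpha$ and integrating by parts up to twice in each coordinate gives the first bound in (A.3).

On the part of $[-\pi,\pi]^d$ where $\chi\ne1$, each factor of $\hat f$ has modulus at most $1-c$. So $(1-\chi)\hat f$ and its derivatives up to order $2d$ are $\mathcal O(e^{-cn})$. For $x$ in the coset, the integrand in the inversion formula is periodic, and integration by parts leaves no boundary terms. This gives the second bound.

In the hard case, (A.3) with $\mathcal I=\emptyset$ gives $\sup f\le Cf(0)$. Undoing the tilt proves (iii).

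**Step 3: the matrix $H$.** In the soft case the coordinates of $U$ are independent. Each can be written $U_e=\lfloor E_e\rfloor-\lfloor E'_e\rfloor$, where $E_e$ and $E_e'$ are independent exponential variables with rates $\kappa-\lambda_e$ and $\kappa+\lambda_e$. Let $\tilde U$ be $E-E'$ minus its mean. Then $\tilde U$ is log-concave and $|\tilde U-U^\circ|\le2d$. In the hard case put $\tilde U=0$.

We claim that
$$
\mathbb E\varpi(\tilde U)\le C\,\mathbb P\big(\max_e|\tilde U_e|\le\sqrt n\big). \tag{A.4}
$$
This is trivial in the hard case. In the soft case let $\ell_e$ be the larger of the means of $E_e$ and $E'_e$. The density of $\tilde U_e$ is at most $1/\ell_e$ everywhere. It is at least $c/\ell_e$ on an interval of length $\ell_e$ with one end at $0$. So the left side of (A.4) is at most $C\prod_e\min(1,\sqrt n/\ell_e)$, and the probability on the right is at least a constant multiple of the same product.

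Put $G(x)=\mathbb Eg(x+\tilde U)$ and $H=-\nabla^2\log G(0)$. Convolution preserves log-concavity, so $H\succeq0$. The function $\log G(x)+\frac12x^{\mathsf T}\Gamma^{-1}x$ is the logarithm of a Laplace transform and hence convex, so $H\preceq\Gamma^{-1}$. This completes (i). By (A.4),
$$
G(0)\ge cn^{-d/2}\,\mathbb E\varpi(\tilde U). \tag{A.5}
$$

**Step 4: expansion.** Put $Q(x)=\mathbb E\tilde f(-x-U^\circ)$. Since $\varpi(x+u)\le\langle x\rangle^{2d}\varpi(u)$, the bounds (A.3) and (A.5) give, for $|\alpha|\le3$,
$$
|\partial^\alpha Q(x)|\le Cn^{-|\alpha|/2}\langle x\rangle^{2d}G(0),\qquad |\partial^\alpha(Q-G)(0)|\le Cn^{-(|\alpha|+1)/2}G(0).
$$
In the second bound, replacing $U^\circ$ by $\tilde U$ costs one more derivative of $g$.

Set $w=\nabla Q(0)/Q(0)$, $M=\nabla^2Q(0)/Q(0)$ and $h_0(x)=1+w\cdot x+\frac12x^{\mathsf T}Mx$. Then
$$
w=\mathcal O(n^{-1/2}),\qquad M=\mathcal O(n^{-1}),\qquad M-ww^{\mathsf T}=-H+\mathcal O(n^{-3/2}).
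$$
By (A.2), (A.3), (A.5) and Taylor's theorem,
$$
\psi(x)=c_0\{h_0(x)+\mathcal O(n^{-3/2}\langle x\rangle^\tau)\}.
$$
Since $\psi$ integrates to one, $c_0=1+\mathcal O(n^{-1/2})$. Finally,
$$
h_0(x+x')-h_0(x)h_0(x')=x^{\mathsf T}(M-ww^{\mathsf T})x'+\mathcal O\big(n^{-3/2}\langle x\rangle^2\langle x'\rangle^2\big).
$$
Taking $h=\sqrt{c_0}\,h_0$ gives (A.1). ∎

## B Proofs

We use the following fact. Suppose a self-adjoint Markov operator $P$ satisfies $\operatorname{osc}(P^tF)\le C_F\,\beta^t$ for every bounded $F$ and all $t$. Then
$$
\|PF\|\le\beta\|F\|\quad\text{for all centred }F\in L^2. \tag{B.1}
$$
Indeed, the spectral measure of each bounded centred $F$ is supported in $[-\beta,\beta]$, and such functions are dense among the centred ones.

**Lemma 4.** *Theorem 3 holds if its constant may also depend on $N$. Lemma 1 holds if its constant may also depend on $n$.*

*Proof.* From any state, a slip update at $k_i$ gives $(Y_i,Z_i,Z_{i+1})$ a density at $(y,0,0)$ of at least
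$$
c:=q_-(0)^2\Big(\sum_zq_+(z)e^{\bar\kappa|z|}\Big)^{-2}.
$$
So the outcome of updating at $k_1,\dots,k_m$ in order dominates $c^m$ times one fixed law. That law has independent uniform phases, zero windings and conditionally independent bridges. With $P=m^{-1}\sum_iP_i$, it follows that $P^m$ contracts oscillations by the factor $1-(c/m)^m$. Now use (B.1) and $\mathcal E(F)=m\langle F,F-PF\rangle$.

For a penalised product, the conditional law of component $i$ given the others dominates $c'\mu_i(\,\cdot\,;z_i=0)$ for a constant $c'>0$. The same argument applies. ∎

*Proof of Lemma 1.* Let $n$ be large and apply the soft case of Lemma 3. For each $i$, let $f_i$ be a $\nu$-centred function of component $i$. Write $\|f_i\|$ for its norm in $L^2(\nu)$ and put $x_i=z_i-a_i$.

The density of the $i$th marginal of $\nu$ with respect to $\mu_i^\lambda$ changes by a factor of at most $e^{2\bar\kappa}$ per unit step in $z_i$. It integrates to one, so it is at least $ce^{-2\bar\kappa|z_i|}$. By the Cauchy–Schwarz inequality,
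$$
\mu_i^\lambda\big(|f_i|\langle x_i\rangle^\tau\big)\le C\|f_i\|.
$$
In particular $u_i:=\mu_i^\lambda(f_ix_i)$ satisfies $|u_i|\le C\|f_i\|$.

Take $\mathcal I=\{i,j\}$ in (A.1) and integrate against $f_i$. Since $\nu(f_i)=0$ and $\mu_j^\lambda(x_j)=0$, we get $\mu_i^\lambda(f_ih(x_i))=\mathcal O(n^{-3/2}\|f_i\|)$. Integrating against $f_if_j$ then gives
$$
\nu(f_if_j)=-u_i^{\mathsf T}Hu_j+\mathcal O\big(n^{-3/2}\|f_i\|\|f_j\|\big).
$$
Since $0\preceq H\preceq(C/n)I$,
$$
-\sum_{i\ne j}u_i^{\mathsf T}Hu_j\le\sum_iu_i^{\mathsf T}Hu_i\le\frac Cn\sum_i\|f_i\|^2 .
$$
Therefore
$$
\Big\|\sum_if_i\Big\|^2\le(1+\epsilon_n)\sum_i\|f_i\|^2,\qquad\epsilon_n=Cn^{-1/2}. \tag{B.2}
$$

Let $F$ be centred, and let $f_i$ be its conditional expectation given component $i$. Then $\sum_i\|f_i\|^2=\langle F,\sum_if_i\rangle$, so (B.2) gives $\sum_i\|f_i\|^2\le(1+\epsilon_n)\|F\|^2$.

Let $\gamma_n$ be the best constant in the lemma over all penalised products with $n$ components. It is finite by Lemma 4. Write $\mathcal D(F)$ for the sum on the right of the lemma. Conditioning on one component leaves a penalised product with $n-1$ components and a different $D$. Hence
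$$
n\|F\|^2=\sum_i\|F-f_i\|^2+\sum_i\|f_i\|^2\le(n-1)\gamma_{n-1}\mathcal D(F)+(1+\epsilon_n)\|F\|^2 .
$$
Thus $\gamma_n\le\gamma_{n-1}\{1-\epsilon_n/(n-1)\}^{-1}$ for large $n$. Since $\sum_n\epsilon_n/n<\infty$, the sequence $\gamma_n$ is bounded. ∎

*Proof of Lemma 2.* In this proof $c$ and $C$ do not depend on $R$, while the constants in $\mathcal O_R$ may.

Given $V=v$, the stretches between the indices $i_{l-1}$ and $i_l$ form a penalised product with $n\le N/R$ components. The charge of a stretch is its total winding. Convolution powers of $q_\pm$, suitably normalised, provide envelopes that depend only on $R$ and $q_\pm$.

**Step 1: a single tilted stretch.** Fix $\lambda\in[-\bar\kappa,\bar\kappa]^d$. The kernels
$$
M_j(y,y')=\sum_zq_j(y,y',z)e^{\lambda\cdot z}
$$
lie in $[c,C]$. Let $\Lambda_l(y,y')$ be their composition along the $l$th stretch.

Under the tilted law of a stretch with end phases $y$ and $y'$, the interior phases form a Markov chain started at $y$. Its transition densities do not depend on $y$. They are bounded below by a constant, because any composition of the $M_j$ varies in its first argument by a bounded factor. Two copies started from different points can therefore be coupled to agree from step $j$ onwards, except with probability $(1-c)^j$. The same holds in reversed time.

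Given all the phases, the windings are independent, with bounded means and with covariances at least $cI$. We obtain three facts.

(a) Changing one end phase changes the mean charge by at most $C$.

(b) The covariance of the charge is at least $cI$ times the number of pieces.

(c) For all phases $y,\tilde y,y',y''$,
$$
\left|\log\frac{\Lambda_l(y,y'')\Lambda_l(\tilde y,y')}{\Lambda_l(y,y')\Lambda_l(\tilde y,y'')}\right|\le C(1-c)^R .
$$

For (c), note that $\Lambda_l(y,y'')/\Lambda_l(y,y')$ is the mean of $M_{i_l}(u,y'')/M_{i_l}(u,y')$, where $u$ is the last interior phase of the chain from $y$ to $y'$. This function of $u$ is bounded above and below, so the coupling applies.

**Step 2: interactions between the sparse phases.** Let $\varrho$ be the density of $(V_1,\dots,V_{n-1})$. For $l\ne l'$ define
$$
\Delta_{ll'}=\sup\left|\log\frac{\varrho(v)\varrho(v^{ll'})}{\varrho(v^l)\varrho(v^{l'})}\right|.
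$$
Here $v^l$ and $v^{l'}$ arise from $v$ by changing the indicated coordinate, and $v^{ll'}$ has both changes.

Fix such a quadruple. Apply Lemma 3 to the penalised product given $V=v$, with $\mathcal I$ the set of stretches adjacent to $l$ or $l'$. By (b), $\|H\|\le C/N$. For each $v'$ in the quadruple, summing over the charges gives
$$
\frac{\varrho(v')}{\varrho(v)}=\prod_{i\in\mathcal I}\frac{\Lambda_i(v'_{i-1},v'_i)}{\Lambda_i(v_{i-1},v_i)}\;\times\;\mathbb E^\lambda_{v'}\,\psi\Big(\sum_{i\in\mathcal I}(z_i-a_i)\Big). \tag{B.3}
$$
The expectation is under the tilted product with end phases $v'$, while $\lambda$, $a_i$ and $\psi$ are those belonging to $v$.

Suppose first that $|l-l'|=1$. By (A.1) the expectation in (B.3) is $1+\mathcal O_R(n^{-1/2})$. Only one factor of the product depends on both coordinates, so (c) gives
$$
\Delta_{ll'}\le C(1-c)^R+\mathcal O_R(n^{-1/2}).
$$

Suppose next that $|l-l'|\ge2$. The product in (B.3) then cancels from the mixed difference. Split the argument of $\psi$ as $x+x'$, where $x$ comes from the two stretches at $l$ and $x'$ from the two at $l'$. These are independent under $\mathbb E^\lambda_{v'}$. By (A.1), the logarithm of the expectation in (B.3) is
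$$
\log\mathbb E^\lambda_{v'}h(x)+\log\mathbb E^\lambda_{v'}h(x')-(\mathbb E^\lambda_{v'}x)^{\mathsf T}H\,\mathbb E^\lambda_{v'}x'+\mathcal O_R(n^{-3/2}).
$$
The first two terms cancel from the mixed difference. By (a), both means are bounded by $C$. Hence
$$
\Delta_{ll'}\le C/N+\mathcal O_R(n^{-3/2}).
$$

Summing the two estimates gives
$$
\sum_{l'\ne l}\Delta_{ll'}\le C(1-c)^R+C/R+\mathcal O_R(n^{-1/2}).
$$
Choose first $R$ and then $N_0$ so that this is at most $\frac12$.

**Step 3: contraction.** For a bounded function $f$ of $V$, let $\operatorname{osc}_lf$ be its largest oscillation in coordinate $l$. Changing $V_{l'}$ changes the full conditional law of $V_l$ by at most $\Delta_{ll'}$ in total variation. So averaging $f$ over this conditional law sets $\operatorname{osc}_lf$ to zero, and raises $\operatorname{osc}_{l'}f$ by at most $\Delta_{ll'}\operatorname{osc}_lf$. When $l$ is even, the averaging therefore does not increase
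$$
\sum_{l'\text{ odd}}\operatorname{osc}_{l'}f+\tfrac12\sum_{l'\text{ even}}\operatorname{osc}_{l'}f .
$$
Repeated cyclic averaging over the even coordinates converges uniformly to $\Pi_{\rm o}f$, because $\varrho$ is bounded above and below for fixed $N$ and $D$. Hence, if $f$ depends only on the even coordinates,
$$
\sum_l\operatorname{osc}_l(\Pi_{\rm o}f)\le\tfrac12\sum_l\operatorname{osc}_lf.
$$
The same holds with the parities exchanged. By (B.1), $\Pi_{\rm e}\Pi_{\rm o}\Pi_{\rm e}$ has norm at most $\frac14$ on centred functions. This norm is the square of the norm of $\Pi_{\rm o}\Pi_{\rm e}$. ∎

*Proof of Theorem 3.* Take $R$ and $N_0$ from Lemma 2, with $N_0>4R$. Lemma 4 covers $N<N_0$, so let $N\ge N_0$ and let $F$ be centred.

Given the odd $V_l$, the path is a penalised product of stretches with between $R$ and $4R$ pieces. By Lemma 1,
$$
\|F-\Pi_{\rm o}F\|^2\le C\sum_{\text{stretches}}\mathbb E\operatorname{Var}(F\mid\text{pieces outside the stretch}).
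$$
Given the outside pieces, a stretch has a relaxed law with at most $4R$ pieces. Its slip updates are the $P_i$ at its interior anchors. Lemma 4 bounds each summand by $C\sum\|F-P_iF\|^2$, the sum being over those anchors. Different stretches have disjoint sets of interior anchors, so $\|F-\Pi_{\rm o}F\|^2\le C\mathcal E(F)$. The same bound holds for $\Pi_{\rm e}$.

By Lemma 2,
$$
\|F\|\le\|F-\Pi_{\rm o}F\|+\|\Pi_{\rm o}(F-\Pi_{\rm e}F)\|+\|\Pi_{\rm o}\Pi_{\rm e}F\|\le C\mathcal E(F)^{1/2}+\tfrac12\|F\|.
$$
Rearranging proves the theorem. ∎

*Proof of Proposition 1.* Since $\nabla A$ is periodic, there is a vector $\bar b$ with $A(x+z)=A(x)+\bar b\cdot z$ for $z\in\mathbb Z^d$. Let $y,y'$ be the end phases of the block, and put $s'=s-Z_i-Z_{i+1}$. Propose a new total winding $z$ with probability proportional to
$$
\exp\Big\{\bar b\cdot z-\frac{\|y'+z-y\|_2^2}{4\delta}-\kappa|s'+z|\Big\}.
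$$
Relative to its value at $z=0$, this weight is at most $Ce^{-|z|}$, uniformly in $y$, $y'$ and $s'$. So $z$ can be drawn by rejection at bounded expected cost.

Next propose a Brownian bridge $B$ of duration $2\delta$ from $y$ to $y'+z$. With $\phi$ as in Remark 1, accept the pair $(z,B)$ with probability
$$
\exp\Big\{-\int_0^{2\delta}(\phi(B_t)-\inf\phi)\,\mathrm dt\Big\}.
$$
By Girsanov's theorem an accepted pair has the required law. As $\phi$ is continuous and periodic, the acceptance probability is at least $e^{-2\delta\operatorname{osc}\phi}$. Acceptance can be decided exactly from a Poisson number of points of $B$, with mean $2\delta\operatorname{osc}\phi$ (Beskos et al., 2006). ∎

*Proof of Proposition 2.* Given all the phases $Y$, the pieces form a penalised product with $n=N$ and $|D|\le(K\delta+d)N$. Lemma 3(iii) gives
$$
\pi_\kappa(s=z\mid Y)\le Ce^{(C-\kappa)|z|}\,\pi_\kappa(s=0\mid Y),
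$$
with $C$ independent of $\kappa$. Choose $\kappa\ge1$ so that $\sum_{z\ne0}Ce^{(C-\kappa)|z|}\le1$. ∎

*Proof of Theorem 1.* Take $\kappa$ from Proposition 2, and $\gamma$ from Theorem 3 with $\bar\kappa=\kappa$. Put $P=m^{-1}\sum_iP_i$, $\mathcal A=\{s=0\}$ and $\mathcal B=\{s\ne0\}$. By Theorem 3 the chain $P$ is ergodic, so it reaches $\mathcal A$ almost surely. Kac's formula and Proposition 2 give assertion 2.

A cycle has the transition operator
$$
P_{\mathcal A}=1_{\mathcal A}P1_{\mathcal A}+\sum_{j\ge0}1_{\mathcal A}P1_{\mathcal B}(1_{\mathcal B}P1_{\mathcal B})^j1_{\mathcal B}P1_{\mathcal A}.
$$
Since $P$ is self-adjoint and positive semi-definite, so is $P_{\mathcal A}$ on $L^2(\mathbb P^\star)$.

For bounded $f$ on $\mathcal A$, let $F$ be the expected value of $f$ at the first visit to $\mathcal A$, counting time $0$. Then $F-PF$ vanishes on $\mathcal B$ and equals $f-P_{\mathcal A}f$ on $\mathcal A$. By Theorem 3,
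$$
\pi_\kappa(\mathcal A)\,\langle f,f-P_{\mathcal A}f\rangle_{\mathbb P^\star}=\frac{\mathcal E(F)}m\ge\frac{\operatorname{Var}_{\pi_\kappa}(F)}{\gamma m}\ge\frac{\pi_\kappa(\mathcal A)\operatorname{Var}_{\mathbb P^\star}(f)}{\gamma m}.
$$
So the sweep $P_{\mathcal A}^m$ has $\rho\le(1-1/(\gamma m))^m\le e^{-1/\gamma}$, and $\mathcal T\le\gamma$. This is assertion 1. Proposition 1 gives the cost. ∎

*Proof of Theorem 2.* Up to an additive constant, $F=\sum_jw_j\cdot Z_j$, where $w_j$ is $N-j$ times the first unit vector. Given the phases $Y$, the windings under $\mathbb P^\star$ fall under the hard case of Lemma 3. Integrating (A.1) gives $\mathbb E(|Z_i|^2\mid Y)\le C$ and
$$
\operatorname{Cov}(Z_i\mid Y)=\Gamma_i+\mathcal O(N^{-1/2}),\qquad\operatorname{Cov}(Z_i,Z_j\mid Y)=-\Gamma_iH\Gamma_j+\mathcal O(N^{-3/2})\quad(i\ne j).
$$
Put $u=\sum_j\Gamma_jw_j$. Since $0\preceq H\preceq\Gamma^{-1}$,
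$$
\begin{aligned}
\operatorname{Var}(F\mid Y)&\ge\sum_jw_j^{\mathsf T}\Gamma_jw_j-u^{\mathsf T}\Gamma^{-1}u-CN^{5/2}\\
&=\min_{w}\sum_j(w_j-w)^{\mathsf T}\Gamma_j(w_j-w)-CN^{5/2}\ge cN^3
\end{aligned}
$$
for large $N$. After centring $F$, we thus have $\|F\|^2\ge cN^3$.

Let $Q$ be the projection given by a conventional update on an open interval of length at most $L$. Let $k_i$ be the last grid point at or before its left end. Then $F$ differs from a function of the path outside the interval by the first coordinate of $\sum_j(\lfloor X_{k_j}\rfloor-\lfloor X_{k_i}\rfloor)$, where $k_j$ runs over the grid points inside. This is a bounded combination of boundedly many windings, so $\|F-QF\|^2\le C$.

The last step is a form of the bound of Gao (2015) for sequential projections. For a fixed sequence of updates $Q_1,\dots,Q_t$, put $G_0=F$, $G_j=Q_jG_{j-1}$ and $\eta=\langle F,F-G_t\rangle$. Then
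$$
\sum_j\|G_{j-1}-G_j\|^2=\|F\|^2-\|G_t\|^2=2\eta-\|F-G_t\|^2\le2\eta .
$$
Since $G_{j-1}-G_j$ is orthogonal to the range of $Q_j$,
$$
\eta=\sum_j\langle F-Q_jF,\,G_{j-1}-G_j\rangle\le(Ct)^{1/2}(2\eta)^{1/2}.
$$
Hence $\eta\le2Ct$. The correlation in the theorem equals $1-\eta/\|F\|^2$, which gives the claim. For a random sequence of intervals, average over the sequence. ∎

*Proof of Corollary 1.* Let $\zeta(a)$ be the normalising constant of $\pi_a$ in Definition 1. It decreases in $a$, and $p\le\zeta(a)\le\zeta(0)\le C$. Therefore
$$
\int\Big(\frac{\mathrm d\pi_a}{\mathrm d\pi_{2a}}\Big)^2\mathrm d\pi_{2a}=\frac{\zeta(0)\zeta(2a)}{\zeta(a)^2}\le\frac Cp .
$$
By (2), the initial law has density at most $C$ with respect to $\pi_0$. The first penalty satisfies $a_0=2^{-J}\kappa\le1/N$. So the density of the initial law with respect to $\pi_{a_0}$ has second moment at most
$$
C\,\pi_0(e^{|s|/N})\le Ce^{|D|/N}N^{-1}\sum_j\pi_0(e^{|Z_j|})\le C,
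$$
where the first inequality is Jensen's.

Consider a stage started from the previous target, or from the initial law in the case of the first stage. By Theorem 3, it ends within $Cp^{-1/2}e^{-t/\gamma}$ of its own target in total variation. Markov kernels contract total variation, so the errors of the $J+1$ stages add. For the stated $t$ their sum is at most $\varepsilon/4$. Since $\pi_\kappa(s=0)\ge\frac12$, an attempt succeeds with probability at least $\frac14$, and its law given success is within $\varepsilon$ of $\mathbb P^\star$.

For the last claim take $K>\sup|b|$. Chebyshev's inequality gives $\mathbb P(|X_T-x_0|>KT)=\mathcal O(1/T)$. Within the ball of radius $KT$, the end-points with $p<T^{-d-1}$ also have total probability $\mathcal O(1/T)$. ∎

*Proof of Corollary 2.* We use the following result of Andrieu et al. (2018), in the form given by Qin et al. (2023, Proposition 7). Suppose one conditional draw in a data augmentation chain is replaced by a reversible kernel whose norm on centred functions is always at most $\beta$. Then the spectral gap is at least $1-\beta$ times the original one.

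Given $\theta$, the bridges are independent. By the proof of Theorem 1, the tensor product of their sweeps is reversible and has norm at most $\beta=e^{-1/\gamma}$ on centred functions. ∎
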